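\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}}
\title[Order preserving estimation under Pitman nearness]{Order preserving estimation of several location/scale parameters under the generalized Pitman nearness criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

We ask when $k\ge2$ ordered parameters of independent populations can be estimated in the correct order so that each component is nearer to its parameter than the unrestricted estimator, under the generalized Pitman nearness (GPN) criterion. Suppose first that one estimator, possibly randomized, has to serve for all bowl-shaped losses. We prove that such an estimator exists for every choice of known symmetric log-concave error densities if and only if $k\le3$. For sufficiently many normal populations with suitable variances, every order preserving estimator has GPN below $0.45$ for some component, parameter and loss. Suppose next that the errors share one symmetric log-concave density, which may be unknown, and that the loss is symmetric. We prove that isotonic median regression, with a fair coin choosing between lower and upper medians, has GPN at least $\frac12$ in every component, for every $k$. The same holds in continuous monotone likelihood ratio families when error is measured on the probability scale.

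\medskip\noindent\textbf{Keywords:} Generalized Pitman nearness; Isotonic median regression; Log-concave density; Order preserving estimator; Restricted parameter space.

\section{\textbf{Introduction}}

In a study with $k$ increasing doses, the responses are often known to satisfy $\theta_1\le\cdots\le\theta_k$. One then wants estimates that obey the same order, and one wants no dose to be estimated worse than it would be from its own sample. Accounts of this subject are given by Barlow et al.\ (1972) and van Eeden (2006). For any number of independent normal populations, Lee (1981) showed that the restricted maximum likelihood estimator (MLE) lowers the mean squared error of each component. Kelly (1989) showed that it makes each absolute error stochastically smaller; see also Hwang and Peddada (1994).

These theorems do not decide the comparison under the criterion of Pitman (1937), which depends on the joint distribution of the two competitors (see Keating et al.\ (1993)). Under this criterion, two ordered normal means were treated by Gupta and Singh (1992), Chang and Shinozaki (2015) and Chang et al.\ (2017), and two gamma scale parameters by Ma and Liu (2014). Garg and Misra (2022) gave a general theory for bivariate location/scale models, in which the improvements hold for all bowl-shaped losses at once. For two independent normal populations with known variances, their results show that the restricted MLE is nearer than the unrestricted estimator in both components, whatever the bowl-shaped loss. Later work includes Patra et al.\ (2024), on two exponential populations, and Liu and Zhou (2026), on unrestricted multivariate models. We know of no published Pitman nearness theorem on order preserving estimation of three or more ordered parameters.

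We prove two main results, both for independent populations and with randomized estimators allowed.

\smallskip\noindent\textbf{(A)} \emph{An order preserving estimator that improves every component under every bowl-shaped loss exists for all choices of known symmetric log-concave error densities if and only if $k\le3$} (Theorems 3.1.1 and 3.2.1). The negative half covers all estimators, equivariant or not. For large $k$ and suitable variances the failure also occurs with normal errors, and the GPN then falls below $0.45$ (Theorem 3.2.2).

\smallskip\noindent\textbf{(B)} \emph{If the errors have a common symmetric log-concave density and the loss is symmetric, then a randomized isotonic median regression improves every component for every $k\ge3$} (Theorem 4.1 and Corollary 4.1). This includes Pitman's original criterion, and the estimator does not depend on the error density. For skewed location and scale families the result holds under a loss that is symmetric on the probability scale.

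\smallskip
Section 2 contains definitions and two lemmas. Sections 3.1 and 3.2 prove the positive and negative halves of (A). Section 4 proves (B) and gives some exact GPN values. Section 5 records what is left open.

\section{\textbf{Some Notations, Definitions and Preliminary Results}}

Throughout, $X_1,\dots,X_k$ are independent, $X_i$ has a continuous distribution function (d.f.) $F_i$ with median $\theta_i$, and $\bt\in\Theta_0=\{\bt\in\Re^k:\theta_1\le\cdots\le\theta_k\}$. In a location model this means that the errors are centered at their medians. Then $X_i$ is the unrestricted Pitman nearest location equivariant estimator (PNLEE) of $\theta_i$ (Nayak (1990)). An estimator $\bd=(\delta_1,\dots,\delta_k)$ is defined on all of $\Re^k$ and may use an independent randomization. It is \emph{order preserving} if $\delta_1\le\cdots\le\delta_k$. We write $\wedge$ and $\vee$ for minimum and maximum.

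A \emph{general loss} is $W(a-\theta_i)$, where $W\ge0$, $W(0)=0$, and $W$ decreases strictly on $(-\infty,0)$ and increases strictly on $(0,\infty)$. The following criterion is that of Nayak (1990) and Kubokawa (1991).

\st{Definition 2.1.} For a given loss, $GPN(\delta_i,X_i;\bt)$ is the probability that $\delta_i$ has smaller loss than $X_i$, plus half the probability that the two losses are equal. We put $N_i=2\,GPN(\delta_i,X_i;\bt)-1$. The estimator $\delta_i$ is \emph{nearer} than $X_i$ if $N_i\ge0$ on $\Theta_0$, with strict inequality somewhere.

\st{Definition 2.2.} A \emph{universal improvement} is an order preserving estimator $\bd$ such that $\delta_i$ is nearer than $X_i$ for every $i$ and every general loss.

\medskip
Define the \emph{gain} and the two \emph{overshoot} probabilities of $\delta_i$ by
\begin{gather*}
G_i(\bt)=-E_{\bt}[\sgn(\delta_i-X_i)\sgn(X_i-\theta_i)],\\
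O_i^+(\bt)=P_{\bt}[X_i<\theta_i<\delta_i],\qquad O_i^-(\bt)=P_{\bt}[\delta_i<\theta_i<X_i].
\end{gather*}
Let $W_+(t)=1+t$ for $t>0$ and $W_+(t)=|t|/(1+|t|)$ for $t\le0$, and let $W_-(t)=W_+(-t)$. Both are general losses.

\st{Lemma 2.1.} Under every general loss, $N_i\ge G_i-2O_i^+-2O_i^-$. Under $W_\pm$, $N_i=G_i-2O_i^\pm$. These two values are the limits of $N_i$ under the linear loss $W(t)=\max\{bt,-t\}$ as $b\to\infty$ and $b\downarrow0$, respectively.

\begin{proof}
Almost surely $X_i\ne\theta_i$. Moving $X_i$ away from $\theta_i$ raises the loss, and moving it towards $\theta_i$ without passing $\theta_i$ lowers it. So an outcome contributes equally to $N_i$ and $G_i$ unless it is an overshoot. An overshoot contributes $1$ to $G_i$ and at least $-1$ to $N_i$.

Under $W_+$ every overestimate costs more than every underestimate. Hence upward overshoots contribute $-1$ to $N_i$ and downward ones contribute $1$. Under $W_-$ this is reversed. For a fixed outcome, the linear loss ranks $\delta_i$ and $X_i$ as $W_+$ does when $b$ is large, and as $W_-$ does when $b$ is small. Dominated convergence gives the last assertion.
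\end{proof}

The next lemma reduces an arbitrary $\bt\in\Theta_0$ to finitely many configurations. Fix $i$. For $j\ne i$, let $H_j$ be a continuous d.f.\ with $H_j(\theta_i)=\frac12$, such that, wherever the denominators are positive,
\begin{equation}\label{ratio}
\frac{F_j}{H_j}\ \text{is nondecreasing if }j>i,\qquad \frac{1-F_j}{1-H_j}\ \text{is nonincreasing if }j<i.
\end{equation}
Put $\rho_j=2P[X_j<\theta_i]$ for $j>i$ and $\rho_j=2P[X_j>\theta_i]$ for $j<i$. In the \emph{thinned model}, each index $j\ne i$ is independently \emph{present} with probability $\rho_j$, in which case $X_j^*$ is drawn from $H_j$. For an absent index, $X_j^*=+\infty$ if $j>i$ and $X_j^*=-\infty$ if $j<i$.

\st{Lemma 2.2.} Under \eqref{ratio}, $\rho_j\le1$, and the two models can be coupled so that the following holds. Let $V$ be formed from $(X_j)_{j\ne i}$ and $\pm\infty$ by taking maxima and minima, and let $V^*$ be formed in the same way from $(X_j^*)_{j\ne i}$. Then, almost surely, $V$ and $V^*$ lie on the same side of $\theta_i$, and $|V-\theta_i|\le|V^*-\theta_i|$.

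\begin{proof}
Let $j>i$. The ratio $F_j/H_j$ equals $\rho_j$ at $\theta_i$ and tends to $1$ at $+\infty$. Hence $\rho_j\le1$, $F_j\le\rho_jH_j$ on $(-\infty,\theta_i]$, and $F_j\ge\rho_jH_j$ on $[\theta_i,\infty)$. Obtain $X_j$ and $X_j^*$ by applying the generalized inverses of $F_j$ and $\rho_jH_j$ to the same uniform variable, with $\inf\emptyset=+\infty$. Then either $X_j^*\le X_j<\theta_i$ or $\theta_i<X_j\le X_j^*$. Indices $j<i$ are handled by reflection, and different indices use independent uniform variables. The property passes to $V$ because the nondecreasing maps $\sgn(x-\theta_i)$, $x\wedge\theta_i$ and $x\vee\theta_i$ commute with maxima and minima.
\end{proof}

If $X_j=\theta_j+Z_j$ and $Z_j$ has a log-concave density, then the d.f.\ and the survival function of $Z_j$ are log-concave. In that case \eqref{ratio} holds with $H_j$ the d.f.\ of $\theta_i+Z_j$.

\section{\textbf{Improved Estimators Under All General Loss Functions}}

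The results of this section are stated for location parameters. They carry over to scale parameters on taking logarithms.

\subsection{\textbf{Estimation of Three Ordered Parameters}}

Let $X_j=\theta_j+Z_j$, where $Z_j$ has a known log-concave density $f_j$ that is symmetric about $0$. The densities may differ in both shape and spread. The estimator that succeeds for two normal populations fails for three.

\st{Example 3.1.1.} Take three normal populations with any known variances, and let $\bt=\mathbf0$. Let $M$ be the precision-weighted mean and $\hat\theta_1\le M\wedge X_1$ the restricted MLE of $\theta_1$. Both $\hat\theta_1-M$ and $\hat\theta_1-X_1$ are functions of the residuals $X_j-M$, which are independent of $M$. Also $\hat\theta_1<M\wedge X_1$ with positive probability. Hence, under $W_-$, we have $N_1=E[\sgn(\hat\theta_1);\,\hat\theta_1<X_1]<0$.

\medskip
Fix $\varepsilon,\tau\in(0,1)$ and define $\bd$ in three steps.

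\smallskip\noindent\emph{Step 1.} With probability $1-\varepsilon$ (the \emph{regular} case), simulate independent copies $Z_1',Z_2',Z_3'$ of the errors, let $\pi$ list the indices in increasing order of $|Z_j'|$, and put $\xi=0$. With probability $\varepsilon$ (the \emph{exceptional} case), put $\pi=213$ and draw a standard exponential variable $\xi$.

\smallskip\noindent\emph{Step 2.} Visit the indices in the order $\pi$. Let $Y_i$ be the point closest to $X_i$ that is in the correct order with the values already fixed:
\begin{center}
\begin{tabular}{@{}cccc@{}}
\toprule
$\pi$&$Y_1$&$Y_2$&$Y_3$\\ \midrule
$123$&$X_1$&$X_1\vee X_2$&$X_1\vee X_2\vee X_3$\\
$132$&$X_1$&$X_1\vee(X_2\wedge X_3)$&$X_1\vee X_3$\\
$213,\ 231$&$X_1\wedge X_2$&$X_2$&$X_2\vee X_3$\\
$312$&$X_1\wedge X_3$&$(X_1\vee X_2)\wedge X_3$&$X_3$\\
$321$&$X_1\wedge X_2\wedge X_3$&$X_2\wedge X_3$&$X_3$\\ \bottomrule
\end{tabular}
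\end{center}

\smallskip\noindent\emph{Step 3.} Let $g$ and $R$ be the smallest and largest distances between two observations, and let $\eta=\min\{g/2,\tau e^{-R}\}$. If $Y_i\ne X_i$, put $\delta_i=Y_i$. If $Y_i=X_i$, put $\delta_i=X_i+s_i\eta$, where
\begin{gather*}
s_1=\sgn\big((X_2\wedge X_3)-\xi-X_1\big),\qquad s_3=\sgn\big((X_1\vee X_2)+\xi-X_3\big),\\
s_2=I(X_2<X_1)-I(X_2>X_3).
\end{gather*}

Fixing the estimates one at a time is in the spirit of Hwang and Peddada (1994). The use of a small move to turn a tie into a Pitman advantage goes back at least to Efron (1975).

\st{Theorem 3.1.1.} Let $k\in\{2,3\}$ and let the errors be independent, with known symmetric log-concave densities. Then a randomized location equivariant universal improvement exists. For $k=3$, the estimator above is one, provided that first $\varepsilon$ and then $\tau$ are chosen small enough.

\begin{proof}
Let $k=3$. Equivariance is clear. The construction is unchanged if we reverse both the real line and the indices. So it suffices to show that $\delta_1\le\delta_2$ and to treat components $1$ and $2$.

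If $g=0$, then $\delta_i=Y_i$ for all $i$. Suppose $g>0$. If $Y_1<Y_2$, then $Y_2-Y_1\ge g\ge2\eta$, so $\delta_1\le\delta_2$. Step 3 raises the first component only if $Y_1=X_1<X_2\wedge X_3\le Y_2$. It lowers the second only if $Y_2=X_2>X_1\ge Y_1$. Neither can happen when $Y_1=Y_2$, so $\delta_1\le\delta_2$ in that case too.

Let $p(\pi)$ be the probability of the order $\pi$ in the regular case. All six are positive, because each $f_j$ is positive near $0$. Let $p_{ji}=P[|Z_j|<|Z_i|]$, the regular probability that $j$ precedes $i$. Put $K_i(v)=P[Z_i>|v|]$. For $v\in[-\infty,\infty]$,
\begin{equation}\label{K}
-E[I(Z_i<v)\sgn Z_i]=E[I(Z_i>v)\sgn Z_i]=K_i(v).
\end{equation}
For distinct $i,j,l$,
\begin{equation}\label{EK}
EK_i(Z_j)=\frac{p_{ji}}2,\qquad EK_i(Z_j\wedge Z_l)=EK_i(Z_j\vee Z_l)=\frac{p_{ji}+p_{li}}4.
\end{equation}
Indeed, the last two expectations are equal by symmetry, and their sum is $EK_i(Z_j)+EK_i(Z_l)$. Let $o_i$ be the probability that $Y_i=X_i$ and Step 3 produces an overshoot.

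\smallskip\noindent\textbf{Component 1.} Take $\theta_1=0$ and put $V=X_2\wedge X_3$. If $Y_1\ne X_1$, then $V\le Y_1<X_1$. Thus $\sgn(\delta_1-X_1)=s_1$ almost surely, and \eqref{K} gives $G_1=2EK_1(V-\xi)$.

By the table, $Y_1=X_1\wedge C$, where $C$ is $+\infty$, $X_2$, $X_3$ or $V$, according to $\pi$. So Step 2 overshoots with probability $\frac12P[C<0]$. Lemma 2.1 gives, for every general loss,
\[
N_1\ge(1-\varepsilon)\Delta+\varepsilon\big\{2E[K_1(V-\xi)\mid\text{exceptional}]-P[X_2<0]\big\}-2o_1,
\]
where $\Delta=2EK_1(V)-P[C<0\mid\text{regular}]$.

By Lemma 2.2, $\Delta$ is at least its value in the thinned model. By \eqref{EK}, that value, given the set of present indices, is
\[
\begin{array}{ll}
0&\text{for }\emptyset,\\[2pt]
p_{21}-\frac12p_{21}&\text{for }\{2\},\\[2pt]
p_{31}-\frac12\{p(312)+p(321)\}&\text{for }\{3\},\\[2pt]
\frac12(p_{21}+p_{31})-\frac12\{p(213)+p(231)+p(312)\}-\frac34p(321)&\text{for }\{2,3\}.
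\end{array}
\]
The last entry equals $\frac12p(231)+\frac14p(321)$. Each of the last three entries is at least $\kappa=\frac12p(231)$. Since $V<0$ forces some index to be present, $\Delta\ge\kappa P[V<0]$.

Next, for $v\ge0$,
\[
\int_0^\infty K_1(v-x)e^{-x}\,dx\ge ce^{-v},\qquad\text{where } c=\int_0^\infty K_1(x)e^{-x}\,dx>0.
\]
An overshoot in Step 3 requires $|X_1|<\tau e^{-|X_1-V|}$. This implies $|X_1|<1$, and hence $|X_1|<\tau e^{1-|V|}$. Therefore $o_1\le2e\tau f_1(0)Ee^{-|V|}$. Collecting these bounds,
\[
N_1\ge\{(1-\varepsilon)\kappa-\varepsilon-4e\tau f_1(0)\}P[V<0]+\{2\varepsilon c-4e\tau f_1(0)\}E[e^{-V};V\ge0].
\]
The coefficients do not involve $\bt$ or the loss. Both are positive if $\varepsilon$ and then $\tau$ are small.

\smallskip\noindent\textbf{Component 2.} Take $\theta_2=0$. From the table and Step 3,
\[
\sgn(\delta_2-X_2)=I(X_2<L)-I(X_2>U),
\]
where $(L,U)$ is $(X_1,X_1\vee X_3)$, $(X_1,X_3)$ or $(X_1\wedge X_3,X_3)$ according as $\pi$ begins with $1$, $2$ or $3$. By \eqref{K}, $G_2=EK_2(L)+EK_2(U)$. Let $\ell(\pi)$ be twice the probability that Step 2 overshoots, given $\pi$. Then $\ell(213)=\ell(231)=0$ and
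\begin{align*}
\ell(123)&=P[X_1>0],&\ell(132)&=P[X_1>0]+P[X_1\vee X_3<0],\\
\ell(321)&=P[X_3<0],&\ell(312)&=P[X_3<0]+P[X_1\wedge X_3>0].
\end{align*}
We claim that
\begin{equation}\label{mid}
E[K_2(L)+K_2(U)\mid\text{regular}]\ge\sum_\pi p(\pi)\ell(\pi).
\end{equation}
By Lemma 2.2 it is enough to check this in the thinned model, for each set of present indices. The two sides both equal $0$ for $\emptyset$, both equal $p_{12}/2$ for $\{1\}$, and both equal $p_{32}/2$ for $\{3\}$. For $\{1,3\}$, put
\[
x=p(123)-p(321),\qquad y=p(132)-p(312),\qquad\beta=p(132)+p(312).
\]
Then $p_{12}=p(123)+\beta$ and $p_{32}=p(321)+\beta$. The probability that $1$ comes first exceeds the probability that $3$ comes first by $x+y$. By \eqref{EK}, the two sides of \eqref{mid} are
\[
\frac{p_{12}+p_{32}}2+\frac{x(x+y)}4\qquad\text{and}\qquad\frac{p_{12}+p_{32}}2-\frac\beta4.
\]
Since $x(x+y)\ge-|y|\ge-\beta$, the claim follows.

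In the exceptional case Step 2 leaves $X_2$ unchanged, and by Lemma 2.2 the gain is
\[
EK_2(X_1)+EK_2(X_3)\ge p_{12}P[X_1>0]+p_{32}P[X_3<0].
\]
Because $\eta\le g/2$, an upward overshoot in Step 3 requires $-\tau<X_2<0<X_1$, and a downward one requires $X_3<0<X_2<\tau$. Hence $o_2\le\tau f_2(0)\{P[X_1>0]+P[X_3<0]\}$. Lemma 2.1 now gives
\[
N_2\ge\{\varepsilon p_{12}-2\tau f_2(0)\}P[X_1>0]+\{\varepsilon p_{32}-2\tau f_2(0)\}P[X_3<0].
\]
For small $\tau$ this is nonnegative on $\Theta_0$, and it is positive when $\theta_1=\theta_2$.

For $k=2$, use the same construction with any $f_3$, with $X_3=+\infty$ and with $g=R=|X_1-X_2|$. The argument for components $1$ and $2$ applies, index $3$ being always absent.
\end{proof}

\subsection{\textbf{Estimation of Four or More Ordered Parameters}}

We now write $X_j=\theta_j+\sigma_jZ_j$, where $Z_j$ has a fixed density $f_j$ with median $0$ and finite mean. The known scales $\sigma_j$ depend on a small number $\varepsilon$. Terms $o(1)$ refer to $\varepsilon\to0$, with $k$ and all other constants fixed, and are uniform over estimators. Let $\mathbf1_S$ be the indicator vector of a set $S$ of indices, and put
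\[
\omega_f(T)=\int_0^T\min\{f(x),f(x-T)\}\,dx,\qquad T>0.
\]
The following lemma limits the gain of any estimator. Part (b) averages over a long interval, as in Blyth (1951).

\st{Lemma 3.2.1.} Let $\bd$ be any estimator and $\bt\in\Re^k$.

\noindent(a) For $T>0$, $\;G_i(\bt)+G_i(\bt+T\sigma_i\mathbf1_{\{i\}})\le2-2\omega_{f_i}(T)$.

\noindent(b) Let $\Lambda>0$ and $i\in S$, and suppose that $\sigma_i\le\varepsilon\sigma_j$ for all other $j\in S$. Then, uniformly in $\bt$,
\[
\frac1\Lambda\int_0^\Lambda G_i(\bt+t\sigma_i\mathbf1_S)\,dt\le\frac{2E|Z_i|}\Lambda+o(1).
\]

\begin{proof}
Let $s(x)\in[-1,1]$ be the mean of $\sgn(\delta_i-X_i)$ over the other observations and the randomization, when $X_i$ is set equal to $\theta_i+\sigma_ix$. Then
\begin{equation}\label{s}
G_i(\bt+t\sigma_i\mathbf1_{\{i\}})=-E[s(t+Z_i)\sgn Z_i].
\end{equation}
So the sum in (a) is at most $\int|\sgn(x)f_i(x)+\sgn(x-T)f_i(x-T)|\,dx$. The two signs differ exactly on $(0,T)$, and hence this integral is $2-2\omega_{f_i}(T)$.

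Since $E\sgn Z_i=0$, the integral of \eqref{s} over $(0,\Lambda)$ equals
\[
-E\Big[\sgn Z_i\Big(\int_{Z_i}^{\Lambda+Z_i}s(x)\,dx-\int_0^\Lambda s(x)\,dx\Big)\Big]\le2E|Z_i|.
\]
Moving the other parameters in $S$ amounts to shifting each corresponding $Z_j$ by at most $\Lambda\varepsilon$. This changes the joint distribution by $o(1)$ in total variation, which proves (b).
\end{proof}

The next proof places an imprecise observation between precise ones. Their estimates form a floor and a ceiling that force it to overshoot, and two populations in the floor force more overshoot than part (a) can pay for.

\st{Theorem 3.2.1.} Let $k\ge4$. Let $Z_3$ be uniform on $(-1,1)$ and let the other $Z_j$ be standard normal. Take $\sigma_1=\varepsilon^2$, $\sigma_2=\sigma_4=\varepsilon$, and all other scales equal to $1$. If $\varepsilon$ is small enough, then every order preserving estimator has $GPN(\delta_i,X_i;\bt)<\frac12$ for some $i$, some $\bt\in\Theta_0$ and one of the losses $W_\pm$. In particular, no universal improvement exists.

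\begin{proof}
Suppose that $\bd$ violates the conclusion. By Lemma 2.1,
\begin{equation}\label{hyp}
2O_i^+\le G_i\quad\text{and}\quad2O_i^-\le G_i\qquad\text{on }\Theta_0,\text{ for all }i.
\end{equation}
We keep $\theta_j=2$ for $j>4$ and omit these coordinates. Fix $\Lambda>0$. For $a\in(0,\Lambda\sigma_1)$ and $b\in(0,\Lambda\sigma_4)$, put
\[
\bt'=(a,a,a,1+b),\qquad\bt''=(a,a,1+b,1+b).
\]
Both lie in $\Theta_0$ for small $\varepsilon$. Average over $(a,b)$ and apply Lemma 3.2.1(b), once with $i=1$, $S=\{1,2,3\}$ and once with $i=4$, $S=\{3,4\}$. It follows that
\begin{equation}\label{small}
G_1(\bt')+G_4(\bt'')\le4/\Lambda+o(1)
\end{equation}
on a set of $(a,b)$ of positive measure. The model is dominated by one probability measure, so only countably many numbers can be atoms of $\delta_3$ under some $\bt$. We fix $(a,b)$ satisfying \eqref{small} such that neither $a$ nor $1+b$ is among them.

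Let $D=\{X_1<a,\ X_3<a,\ \delta_2\ge a\}$ and $p=P_{\bt'}[D]$. Since $\delta_1\le\delta_2\le\delta_3\le\delta_4$,
\begin{align*}
O_3^+(\bt')&\ge P_{\bt'}[Z_3<0,\,Z_1>0,\,\delta_1\ge a]+p\ \ge\ \tfrac14-O_1^-(\bt')+p,\\
O_3^-(\bt'')&\ge P_{\bt''}[Z_3>0,\,Z_4<0,\,\delta_4\le1+b]\ \ge\ \tfrac14-O_4^+(\bt'').
\end{align*}
By \eqref{hyp} and \eqref{small},
\[
G_3(\bt')+G_3(\bt'')\ge1+2p-4/\Lambda-o(1).
\]
For the uniform density, $\omega_{f_3}(T)=(1-|T-1|)/2$ when $0<T<2$. Lemma 3.2.1(a) therefore bounds the same sum above by $1+|b-a|=1+o(1)$. Hence
\begin{equation}\label{p}
p\le2/\Lambda+o(1).
\end{equation}

We now bound $p$ from below, independently of $\Lambda$. For $0\le t\le8$ and small $\varepsilon$, the point $\bt^t=\bt'+t\sigma_2\mathbf1_{\{2,3\}}$ lies in $\Theta_0$. As $E|Z_2|<0.8$, Lemma 3.2.1(b) and \eqref{hyp} provide such a $t$ with $O_2^-(\bt^t)\le\frac1{10}+o(1)$. For this $t$,
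\[
P_{\bt^t}[Z_1<0,\ Z_2>0,\ Z_3<0,\ \delta_2\ge a]\ge\tfrac18-\tfrac1{10}-o(1).
\]
Under $\bt^t$, the events $\{Z_3<0\}$ and $\{X_3<a\}$ differ by an event of probability $o(1)$. Thus $P_{\bt^t}[D]\ge\frac1{40}-o(1)$. Restoring $\theta_3$ to $a$ changes this probability by $o(1)$. The resulting distribution has likelihood ratio $e^{tZ_2-t^2/2}$ with respect to $P_{\bt'}$, with second moment $e^{t^2}\le e^{64}$. By the Cauchy--Schwarz inequality, $p\ge e^{-64}/1600-o(1)$. This contradicts \eqref{p} if $\Lambda$ is large and then $\varepsilon$ is small.
\end{proof}

Theorems 3.1.1 and 3.2.1 together prove statement (A). The deficit obtained for $k=4$ is very small. With more populations it becomes substantial, and no uniform error is needed.

\st{Theorem 3.2.2.} Let all $Z_j$ have the same positive continuous density $f$, with median $0$ and finite mean. Let $T>0$ and $0\le\gamma<\omega_f(T)/6$. For all sufficiently large $k$ there are scales $\sigma_1,\dots,\sigma_k$ for which every order preserving estimator has $GPN(\delta_i,X_i;\bt)<\frac12-\gamma$ for some $i$, some $\bt\in\Theta_0$ and one of the losses $W_\pm$. For normal errors one may take $\gamma=0.05$.

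\begin{proof}
Put $\mu=E|Z_1|$. Fix $\Lambda>2$ and an integer $m$. Let $k\ge2m+1$, $n=m+1$ and $\sigma_j=\varepsilon^{|j-n|}$. If $\bd$ violates the conclusion, then Lemma 2.1 gives
\begin{equation}\label{hyp2}
O_i^\pm\le\gamma+\tfrac12G_i\qquad\text{on }\Theta_0,\text{ for all }i.
\end{equation}
Let $\bt'$ have its first $n$ coordinates equal to $0$ and the others equal to $T$. Let $\bt''=\bt'+T\mathbf1_{\{n\}}$ and $D=\{\delta_n\le0\}$.

For $j\le m$ and $0<t\le\Lambda$, put $\bt^{j,t}=\bt'+t\sigma_j\mathbf1_{\{j,\dots,n\}}$, which lies in $\Theta_0$ for small $\varepsilon$. Under $\bt^{j,t}$, the event $D\cap\{Z_j>0\}$ implies $\delta_j\le0<\theta_j<X_j$. By \eqref{hyp2} and Lemma 3.2.1(b),
\[
\frac1\Lambda\int_0^\Lambda P_{\bt^{j,t}}[D,\ Z_j>0]\,dt\le\gamma+\frac\mu\Lambda+o(1).
\]
Restoring $\theta_{j+1},\dots,\theta_n$ to $0$ changes the left side by $o(1)$ and turns it into $\int_0^\infty P_{\bt'}[D\mid Z_j=x]\,w(x)\,dx$, where
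\[
w(x)=\frac1\Lambda\int_0^\Lambda f(x-t)I(x>t)\,dt,\qquad\int_0^\infty w(x)\,dx=\frac12.
\]
Choose $x_0$ with $\int_0^{x_0}w\ge\frac12-\frac1\Lambda$, and put $\psi=(w/f)I_{[0,x_0]}$. This function is bounded and depends only on $f$ and $\Lambda$. We have shown that
\[
E_{\bt'}[I_D\,\psi(Z_j)]\le\gamma+\mu/\Lambda+o(1),\qquad j=1,\dots,m.
\]
The average of $\psi(Z_1),\dots,\psi(Z_m)$ has mean at least $\frac12-\frac1\Lambda$ and standard deviation at most $\|\psi\|_\infty/\sqrt m$. Averaging over $j$ therefore gives
\[
P_{\bt'}[D]\le2\gamma+r,\qquad r=\frac{2(\mu+1)}\Lambda+\frac{2\|\psi\|_\infty}{\sqrt m}+o(1).
\]
Since $O_n^+(\bt')\ge\frac12-P_{\bt'}[D]$, \eqref{hyp2} yields $G_n(\bt')\ge1-6\gamma-2r$.

The reflected argument, using the indices $n+1,\dots,n+m$ and the density $f(-x)$, gives $G_n(\bt'')\ge1-6\gamma-2r'$, with $r'$ of the same form. Lemma 3.2.1(a) now implies $\omega_f(T)\le6\gamma+r+r'$. This is false if we take $\Lambda$ large, then $m$ large, and then $\varepsilon$ small.

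For the standard normal density, $\omega_f(1.4)=2\{\Phi(1.4)-\Phi(0.7)\}>0.32$, so $\gamma=0.05$ is allowed.
\end{proof}

By the last assertion of Lemma 2.1, both theorems remain true with a linear loss $\max\{bt,-t\}$ in place of $W_\pm$, where $b$ may depend on the estimator. So they also apply when only convex losses are admitted.

\section{\textbf{Improved Estimators for Any Number of Location/Scale Parameters}}

Let $M^-(s,t)$ and $M^+(s,t)$ be the lower and upper medians of $X_s,\dots,X_t$. They coincide when the number of terms is odd. Define
\[
\delta_i^\pm=\max_{s\le i}\,\min_{t\ge i}\,M^\pm(s,t),\qquad i=1,\dots,k.
\]
These are versions of the isotonic median regression of Robertson and Waltman (1968) and Cryer et al.\ (1972). Both are order preserving, since increasing $i$ enlarges the range of $s$ and shrinks the range of $t$. Let $\bd^{M}$ equal $\bd^-$ or $\bd^+$ according to one toss of a fair coin.

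We need an inequality for random walks. For a function $Q$ on $(0,1)$, put
\[
J(Q)=\int_0^{1/2}\{Q(1-u)-3Q(u)\}\,du.
\]
Consider a walk that starts at $0$ and makes finitely many independent steps. Each step is designated in advance as either \emph{free} or \emph{forced}. A free step is $+1$ with probability $u$ and $-1$ otherwise. A forced step is $-1$. Let $P_d(u)$ be the probability that the walk reaches level $d$.

\st{Lemma 4.1.} For every such walk, $J(P_d)\ge0$ when $d\ge2$, and $J(P_1)+J(P_2)\ge0$. The last inequality is strict if the first two steps are free.

\begin{proof}
All integrals without limits are over $0<u<\frac12$. Write $v=1-u$, $r=u/v$ and $h_d(u)=P_d(v)$. The function $h_d$ is nonnegative and nonincreasing. A path stopped at its first visit to $d$ has at least $d$ more upward than downward free steps. Comparing the probabilities of such a path under $u$ and under $v$ gives
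\begin{equation}\label{tilt}
P_d(u)\le r^d\,h_d(u).
\end{equation}
We also use an elementary fact. If $h$ is nonincreasing and $g$ changes sign once, from positive to negative at $u^*$, then
\begin{equation}\label{cross}
\int hg\ge h(u^*)\int g.
\end{equation}
The function $1-3r^2$ changes sign in this way at $u_0=1/(1+\sqrt3)>\frac14$, and its integral is $6\ln2-4>0$. For $d\ge2$, \eqref{tilt} and \eqref{cross} thus give $J(P_d)\ge\int h_d(1-3r^2)\ge0$.

The second assertion is trivial for a walk with no steps. Otherwise let $\tilde P_d$ and $\tilde h_d$ refer to the walk with its first step deleted. If the first step is forced, then $P_1=\tilde P_2$ and the first part applies. If it is free, then
\[
P_1(u)=u+(1-u)\tilde P_2(u),\qquad P_2(u)=u\tilde P_1(u)+(1-u)\tilde P_3(u).
\]
The functional $J$ vanishes at the function $u\mapsto u$. Applying \eqref{tilt} to $\tilde P_1,\tilde P_2,\tilde P_3$, we obtain
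\[
J(P_1)+J(P_2)\ge\sum_{d=1}^3\int\tilde h_d\,g_d,
\]
where $g_1=v(1-3r^2)$, $g_2=u(1-3r)$ and $g_3=u(1-3r^2)$. Direct integration gives
\[
\int g_1=\tfrac94-3\ln2\in(0.17,0.18),\quad\int g_2=2-3\ln2<0,\quad\int g_3=9\ln2-\tfrac{25}4<0.
\]

Put $q=\tilde h_1(\frac14)$. We claim that $\int\tilde h_dg_d\ge q\int g_d$ for $d=1,2,3$. The functions $g_2$ and $g_3$ change sign at $\frac14$ and $u_0$, and have negative integrals. Since $\tilde h_2(\frac14)\le q$ and $\tilde h_3(u_0)\le q$, the claim for $d=2,3$ follows from \eqref{cross}.

For $d=1$, let $\Gamma(t)=\int_0^tg_1$. This function increases up to $u_0$ and then decreases. On $(0,\frac14)$ we have $g_1\ge v-4u^2$, so
\[
\Gamma(\tfrac14)\ge\tfrac7{32}-\tfrac1{48}>0.19>\Gamma(\tfrac12)>0.
\]
Hence $\Gamma\ge0$ on $[0,\frac12]$ and $\Gamma\ge\Gamma(\frac12)$ on $[\frac14,\frac12]$. Let $t_y$ be the length of the initial interval on which $\tilde h_1>y$. Then $t_y\ge\frac14$ for $y<q$, and so
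\[
\int\tilde h_1g_1=\int_0^1\Gamma(t_y)\,dy\ge q\,\Gamma(\tfrac12).
\]
This proves the claim. Summing over $d$ gives $J(P_1)+J(P_2)\ge q(3\ln2-2)\ge0$. If the second step is free, then $q\ge\frac34$.
\end{proof}

We make the following assumption.

\smallskip\noindent\textbf{(M)} Each $F_i$ is continuous, and is strictly increasing where $0<F_i<1$. For $i<j$, the ratio $F_j/F_i$ is nondecreasing and the ratio $(1-F_i)/(1-F_j)$ is nonincreasing, wherever the denominators are positive.

\smallskip
The two ratio conditions are the reversed hazard rate and hazard rate orders. Both hold if the densities have monotone likelihood ratio in the index (Shaked and Shanthikumar (2007), Section 1.C).

\st{Theorem 4.1.} Let $X_1,\dots,X_k$ be independent and satisfy (M). Let the loss for estimating the median $\theta_i$ by $a$ be $|F_i(a)-\frac12|$. Then, for every $k$ and every $i$,
\[
GPN(\delta_i^M,X_i;\bt)\ge\tfrac12.
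\]
If $k\ge3$ and $F_1=\cdots=F_k$, the inequality is strict for every $i$.

\begin{proof}
Fix $i$. For a level $c$, put $e_j=1$ if $X_j>c$ and $e_j=-1$ otherwise. Then $M^-(s,t)>c$ if and only if $\sum_{j=s}^te_j\ge1$, and $M^+(s,t)>c$ if and only if $\sum_{j=s}^te_j\ge0$. With empty sums equal to $0$, define
\[
A=\max_{s\le i}\sum_{j=s}^{i-1}e_j\ge0,\qquad B=\max_{t\ge i}\sum_{j=i+1}^t(-e_j)\ge0.
\]
Let $d=1$ if the coin selects $\bd^-$ and $d=2$ if it selects $\bd^+$. Then $\delta_i^M>c$ if and only if $e_i+A-B\ge2-d$.

Let $L\le U$ be the values of $\delta_i^M$ when $X_i$ is replaced by $-\infty$ and by $+\infty$. They are independent of $X_i$ and have no finite atoms. The preceding criterion, applied at every level, shows that $\delta_i^M=L\vee(X_i\wedge U)$ and that
\begin{equation}\label{level}
U\le c\iff B\ge A+d,\qquad L>c\iff A\ge B+3-d.
\end{equation}
Thus $N_i$ is the sum of the contributions of the events $\{X_i>U\}$ and $\{X_i<L\}$. Since $d$ and $3-d$ have the same distribution, \eqref{level} shows that reversing the line and the indices exchanges these contributions. This reversal preserves (M). It therefore suffices to show that the first contribution is nonnegative.

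Put $Q(u)=P[U\le F_i^{-1}(u)]$ and let $u<\frac12$. If $X_i=F_i^{-1}(u)$, every downward move raises the loss, so the conditional contribution is $-Q(u)$. If $X_i=F_i^{-1}(1-u)$, a downward move lowers the loss when $U>F_i^{-1}(u)$ and raises it when $U<F_i^{-1}(u)$. The conditional contribution is then $Q(1-u)-2Q(u)$. As $F_i(X_i)$ is uniform, the contribution of $\{X_i>U\}$ is exactly $J(Q)$.

The value $J(Q)$ can only decrease if $Q$ is raised on $(0,\frac12)$ and lowered on $(\frac12,1)$. We make two changes of this kind. First, by (M), Lemma 2.2 applies with $H_j=F_i$. As medians are formed by maxima and minima, we may pass to the thinned model. Condition on the set of present indices, and write $A_u,B_u$ for the values of $A,B$ at $c=F_i^{-1}(u)$. Second, $A_u$ is nonincreasing in $u$, so we may replace it by $A_{1/2}$ in the event $\{B_u\ge A_u+d\}$.

The variable $B_u$ is independent of $A_{1/2}$. It is the maximum of a walk as in Lemma 4.1, in which the present indices $j>i$ give free steps and the absent ones give forced steps. Averaging over the coin, we see that $J(Q)$ is bounded below by a mixture of the numbers
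\[
\tfrac12\{J(P_{a+1})+J(P_{a+2})\},\qquad a=0,1,2,\dots,
\]
where $a$ is the value of $A_{1/2}$. All of them are nonnegative by Lemma 4.1.

If $F_1=\cdots=F_k$, every index is present and $P[A_{1/2}=0]>0$. The strict part of Lemma 4.1 gives $N_i>0$ for $i\le k-2$, and by reflection for $i\ge3$. For $k\ge3$ this leaves only $k=3$, $i=2$. There $Q(u)=u^2/2$ and $J(Q)=\frac1{12}>0$.
\end{proof}

\st{Corollary 4.1.} Let $X_i=\theta_i+Z_i$, $\bt\in\Theta_0$, where the $Z_i$ are independent with a common symmetric log-concave density, known or unknown. Under every even general loss, including absolute error, $GPN(\delta_i^M,X_i;\bt)\ge\frac12$ for all $k$, $i$ and $\bt$. For $k\ge3$, every $\delta_i^M$ is nearer than the PNLEE $X_i$.

\begin{proof}
Log-concavity gives (M). By symmetry, an even general loss and the loss $|F_i(a)-\frac12|$ almost surely rank $\delta_i^M$ and $X_i$ in the same way.
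\end{proof}

By conditioning, the corollary also holds when all errors are multiplied by one independent positive random factor. It therefore covers spherical multivariate $t$ errors.

\st{Corollary 4.2.} Let $T_i=\theta_iZ_i$, $0<\theta_1\le\cdots\le\theta_k$, $k\ge3$. Suppose that the $Z_i$ are independent and positive, with common d.f.\ $F$ and known median $m_0$, and that $\ln Z_i$ has a log-concave density. Compute $\bd^M$ from the unrestricted Pitman nearest scale equivariant estimators $X_i=T_i/m_0$. Then every $\delta_i^M$ is nearer than $X_i$ under the loss $|F(m_0a/\theta_i)-\frac12|$.

\begin{proof}
The variables $\ln X_i$ satisfy (M), which is preserved by exponentiation. Also $F_i(a)=F(m_0a/\theta_i)$. Theorem 4.1 now applies.
\end{proof}

This covers any number of gamma or Weibull populations with a common known shape.

\st{Example 4.1.} When $F_1=\cdots=F_k$, the GPN values in Theorem 4.1 do not depend on the distribution and can be found exactly. For $i=1$ we have $A=0$ and $L=-\infty$. Hence $\delta_1^-$ and $\delta_1^+$ have GPN $\frac12+\frac12J(P_1)$ and $\frac12+\frac12J(P_2)$, computed for a walk of $k-1$ free steps. As $k\to\infty$, $P_d(u)\to\min\{1,(u/(1-u))^d\}$. The resulting values relative to $X_1$ are as follows.
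\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
&$k=2$&$k=3$&$k=4$&$k\to\infty$\\ \midrule
$\delta_1^-$&$1/2$&$1/2$&$47/96$&$\frac32(1-\ln2)\approx0.460$\\[2pt]
$\delta_1^+$&$1/2$&$7/12$&$7/12$&$3\ln2-\frac32\approx0.579$\\[2pt]
$\delta_1^M$&$1/2$&$13/24$&$103/192$&$\frac34\ln2\approx0.520$\\ \bottomrule
\end{tabular}
\end{center}
Already at $k=4$, the lower version fails for $\theta_1$ and, by reflection, the upper version fails for $\theta_k$. So neither version can replace $\bd^M$ in Theorem 4.1.

\section{\textbf{Concluding Remarks}}

The threshold $k\le3$ is exact for the class of independent symmetric log-concave errors. For normal errors alone, Theorems 3.1.1 and 3.2.2 show that the first $k$ at which a universal improvement can fail to exist is finite and at least $4$. We have not determined it. The estimator of Section 3.1 was designed to settle existence, and we make no claim about its risk. Three questions are not settled here: skewed errors when $k=3$, universal improvement for identically distributed errors when $k\ge4$, and absolute error loss with arbitrary unequal scales when $k\ge4$.

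\end{document}
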